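# Clipped Stochastic Chaining and Optimal Information-Theoretic Generalization Bounds for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic chaining bound of Zhou, Tian and Liu requires the generalization error to be a sub-Gaussian process. We prove a stochastic chaining bound that requires only integrability. The metric is replaced by capped squared loss differences, measured on a training sample and on a test sample. The new bound recovers the sub-Gaussian mutual information bound up to a constant. It is also optimal for every learning problem: for any loss, data distribution, sample size, output law and information budget, one explicit chain gives the worst-case generalization error up to a universal factor. Earlier two-sided results of this type cover linear processes with Gaussian, Bernoulli or log-concave-tailed coordinates. For algorithms with bounded per-sample likelihood ratio, the worst-case error is a truncated rate-distortion integral. We illustrate the results with heavy-tailed mean estimation, and with a zero-one loss for which a bound of constant order improves to the correct order $1/n$.

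## 1 Introduction

### 1.1 Motivation

Let $W$ be a hypothesis learned from a data set $S$. Zhou, Tian and Liu [1] approximate $W$ by a Markov chain of increasingly accurate random hypotheses $W_k$. If the generalization error is a sub-Gaussian process for a metric $d$, their main theorem gives

$$\mathrm{gen}\le\sum_k\sqrt{\mathbb E\,d^2(W_k,W_{k-1})}\,\sqrt{2I(S;W_k)}.\tag{1}$$

This frees the method of Asadi, Abbe and Verdú [2] from partitions and bounded parameter spaces. Two difficulties remain.

- **The tail assumption.** Without sub-Gaussian loss differences, there is no admissible metric.
- **No guarantee of tightness.** Even for a bounded loss, every chain may give a bound far above the truth.

Two examples make these difficulties concrete.

- **Example 1.** The sample mean under squared loss has generalization error $2\sigma^2/n$ for every distribution of variance $\sigma^2$. Bound (1) applies only to sub-Gaussian data.
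- **Example 2.** There is a zero-one loss for which every algorithm has error at most $2/n$, while for one algorithm every chain from a data-independent hypothesis to $W$ makes (1) at least $1/2$. Using exact cumulant generating functions does not help.

### 1.2 Main contribution: clipped stochastic chaining

Instead of telescoping the losses of the $W_k$, we follow them with a function that may move by at most $2^{-k-1}$ at stage $k$, much as a delta modulator follows a signal. Its increments are bounded, so no tail assumption is needed. A Huber potential controls how far it lags behind. This gives three results.

1. A chaining bound for every integrable loss (Theorem 1).
2. A converse for every learning problem: the bound attains, up to a universal constant, the largest error compatible with the law of $W$ and a budget on $I(S;W)$ (Theorem 2).
3. An explicit formula for that largest error when the per-sample likelihood ratio is bounded (Theorem 3).

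### 1.3 Related works

Mutual information bounds originate in [3, 4], and their individual-sample form in [5]. Chained bounds were extended in [6, 7], and to sub-Weibull tails in [8]. Sample-dependent distances appear in [7, 9].

The closest results are the two-sided ones. Liu [10, 11] characterized the largest expected value of a Gaussian process at an index with given law and information budget; see [12, 13] for recent work on constants. Liu and Zadik [14], building on Zadik [15], obtained the fixed-law characterization for Bernoulli processes. Hu, Wang and Wu [16] extended it to symmetric coordinates with log-concave tails. All of these characterizations concern processes $\sum_i w_iY_i$, and the main theorems of [14, 16] have no information budget.

For general empirical processes, the decomposition theorem of Bednorz and Martynek [17] (see also [18]) describes the expected supremum, without constraining the law or the information of the index. Theorem 2 is a counterpart with both constraints.

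Several ideas below are borrowed. The Cauchy channel, the interpolation in its noise level, the use of harmonicity and the posterior sampling come from [14]. Lemma 3 is an information-penalized version of their argument, proved here in full. Capped distances, and the use of contraction on the unchained part of a process, come from the theory in [17, 18]. Truncation along a chain is familiar from bracketing arguments [19].

### 1.4 Organization of the paper

Section 2 fixes notation. Section 3 states the theorems and compares them with earlier bounds. Section 4 treats the two examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and preliminaries

### 2.1 Generalization error

All spaces are standard Borel, and logarithms are natural. We write $x\wedge y=\min(x,y)$, and $\lesssim$ for inequality up to a universal constant.

The data set $S=(Z_1,\dots,Z_n)$ has independent entries $Z_i\sim\xi_i$. The i.i.d. setting of [1] is the case $\xi_i=\xi$. Each sample is regarded as carrying its index as a tag. The loss $\ell$ is measurable, and $\ell(w,\cdot)$ is integrable under each $\xi_i$. For $z$ with tag $i$, put

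$$f_w(z)=\mathbb E\,\ell(w,Z_i)-\ell(w,z).$$

Let $Z$ be a uniformly chosen entry of $S$. Let $Z'$ have the same law as $Z$ and be independent of everything else. An algorithm is a kernel $P_{W|S}$, and its generalization error is

$$\mathrm{gen}=\mathbb Ef_W(Z)=\mathbb Ef_W(Z)-\mathbb Ef_W(Z').$$

Our only further assumption is

$$\mathbb E|f_W(Z)|+\mathbb E|f_W(Z')|<\infty.\tag{2}$$

For any $U$ generated from $S$, independence of the samples gives

$$I(Z;U)=\frac1n\sum_iI(Z_i;U)\le\frac1nI(S;U).\tag{3}$$

### 2.2 Worst-case error

Fix a law $\mu$ on hypotheses with $\mathbb E|f_W(Z')|<\infty$ for $W\sim\mu$, and fix $R\in[0,\infty]$. Let $\mathcal A(\mu,R)$ be the set of algorithms satisfying (2), $W\sim\mu$ and $I(S;W)\le R$. Define

$$\Gamma(\mu,R)=\sup_{\mathcal A(\mu,R)}|\mathrm{gen}|.$$

For the given loss and data distribution, this is the best possible bound in terms of $\mu$ and $R$.

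Let $\Gamma_\kappa(\mu,R)$ be the same supremum restricted to algorithms with $P_{Z_i,W}\le\kappa\,\xi_i\otimes\mu$ for all $i$. An $\epsilon$-differentially private algorithm satisfies this with $\kappa=e^\epsilon$.

### 2.3 Scales

Put $t_k=2^{-k}$ for $k\in\mathbb Z$. We use the elementary inequalities

$$(x+y)^2\wedge t^2\le2(x^2\wedge t^2)+2(y^2\wedge t^2),\qquad\sum_{k\in\mathbb Z}\frac{x^2\wedge t_k^2}{t_k}\le3|x|.\tag{4}$$

For the second, if $t_j\le|x|<2t_j$, the sum equals $2t_j+x^2/t_j$.

## 3 Main results

### 3.1 Main theorems

**Definition 1.** A *chain* is a sequence of random hypotheses $(W_k)_{k\in\mathbb Z}$ that is conditionally independent of $S$ given $W$. Write $V_k=(W_j)_{j\le k}$ and $\delta_k=f_W-f_{W_k}$. The *training distortion* and *test distortion* at stage $k$ are

$$D_k=\mathbb E[\delta_k(Z)^2\wedge t_k^2],\qquad D_k'=\mathbb E[\delta_k(Z')^2\wedge t_k^2].$$

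No condition is placed on either end of the chain. For a Markov chain $W\to\cdots\to W_k\to W_{k-1}\to\cdots$, we have $I(Z;V_k)=I(Z;W_k)$.

**Theorem 1.** *For every algorithm satisfying (2) and every chain,*

$$|\mathrm{gen}|\le B:=\sum_{k\in\mathbb Z}\Big(t_k\,I(Z;V_k)+\frac{3(D_k+D_k')}{t_k}\Big).$$

Let $\bar B$ be the same sum with $I(S;V_k)/n$ in place of $I(Z;V_k)$. By (3), $B\le\bar B$. Even this larger bound is optimal.

**Theorem 2.** *There is a universal constant $C$ with the following property. For every loss, every $n$, all $\xi_1,\dots,\xi_n$ and all $\mu,R$ as in Section 2.2, there is one kernel generating a chain from $W$ such that*

$$|\mathrm{gen}|\le B\le\bar B\le C\,\Gamma(\mu,R)\qquad\text{for every algorithm in }\mathcal A(\mu,R).$$

*In particular, $\Gamma(\mu,R)\le\sup_{\mathcal A(\mu,R)}B\le C\,\Gamma(\mu,R)$.*

The chain is built by adding noise to losses. Take an independent copy $\tilde S$ of $S$ and a vector $N(t)$ of $n$ independent standard Cauchy processes. Set

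$$O_t=\Big(\tilde S,\ \big(f_W(\tilde Z_i)\big)_{i\le n}+N(t)\Big),\qquad J(t)=I(W;O_t).\tag{5}$$

For a cutoff $a$ specified in (15), draw $W_k$ from the posterior of $W$ given $O_{t_k}$ when $t_k\ge2a$. Put $W_k=W$ otherwise.

With a bounded likelihood ratio, the training distortion can be eliminated. For $W\sim\mu$, define

$$\rho(t)=\inf_{P_{\hat W|W}}\Big\{I(W;\hat W)+n\,\mathbb E\Big[1\wedge\frac{(f_W-f_{\hat W})(Z')^2}{t^2}\Big]\Big\},\qquad M=\frac1n\int_0^\infty\big(R\wedge\rho(t)\big)\,dt.$$

**Theorem 3.** *For every learning problem and every $\kappa\ge3/2$,*

$$\frac M{208}\le\Gamma_\kappa(\mu,R)\le10\,\kappa M.$$

### 3.2 Relations to existing results

**Comparison with stochastic chaining.** Removing the tail assumption costs only a constant factor.

**Proposition 1.** *Suppose $\mathbb Ee^{\lambda(f_w-f_u)(Z')}\le e^{\lambda^2d^2(w,u)/2}$ for all $w,u,\lambda$. Let $(W_j)_{j\in\mathbb Z}$ be a Markov chain as above, with finite $d_j^2=\mathbb Ed^2(W_j,W_{j-1})$ and finite $I_j=I(Z;W_j)$. Assume that $I_j\to0$ as $j\to-\infty$, and that $f_{W_j}\to f_W$ in probability at $Z$ and at $Z'$ as $j\to\infty$. If $A=\sum_jd_j\sqrt{I_j}\in(0,\infty)$, then a re-indexing of the chain satisfies $B\le76A$.*

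Finite chains are included by repeating their endpoints. For i.i.d. data, the hypothesis of (1) gives that of Proposition 1 with metric $\sqrt n\,d$. By (3), $B$ is therefore at most $54$ times the right side of (1).

Taking $n=1$ with the datum $Z_i$, or with a whole process as the datum, gives the same comparison for the mutual information bounds in Theorems 2 and 3 of [1]. We make no such claim for their divergence-weighted variants.

**Comparison with other upper bounds.** Every valid bound on $|\mathrm{gen}|$ that uses the algorithm only through $\mu$ and $R$ is at least $\Gamma(\mu,R)$. Theorem 2 thus recovers each of them up to a universal constant. This includes the bound of [4], the rate-distortion integral of [10] truncated at $R$, and the VC, Rademacher and generic chaining bounds.

**Comparison with the Bernoulli theorem.** If the $Z_i$ are uniform signs and $f_w(Z_i)=w_iZ_i$, every algorithm has $\kappa=2$. Theorem 3 with $R=\infty$ then gives the rate-distortion characterization of [14, Theorem 2.1], in the version where the law of $\hat W$ is free.

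## 4 Two examples: heavy-tailed means and incompatible samples

### 4.1 Estimating a mean with finite variance

Let the samples be i.i.d. with variance $\sigma^2$, let $\ell(w,z)=(w-z)^2$, and let $W$ be the sample mean. After translation and scaling, the mean is $0$ and $\sigma=1$. Then $(f_w-f_u)(z)=2(w-u)z$.

Put $W_k=0$ for $k<0$. For $k\ge0$, put $W_k=W+\beta(t_k^2/n)$, where $\beta$ is an independent Brownian motion.

For $k\ge0$, the Gaussian capacity bound and (3) give $I(Z;V_k)\le\frac1{2n}\log(1+4^k)$. Also $D_k,D_k'\le4t_k^2/n$. These stages contribute at most $(3\log2+48)/n$ to $B$.

For $k<0$, the information is zero and $D_k'\le4/n$. On the training set,

$$\delta_k(Z_i)=2Z_i^2/n+2(W-Z_i/n)Z_i.$$

The first term has mean $2/n$, and the second has second moment at most $4/n$. Since $\sum_{k<0}1/t_k=1$, (4) gives $\sum_{k<0}D_k/t_k\le20/n$. These stages contribute at most $72/n$.

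Hence $|\mathrm{gen}|\le123\,\sigma^2/n$. This is the correct order for every distribution with finite variance.

### 4.2 Incompatible samples

Let $n\ge2$ and $q=\lceil6n\log n\rceil$. Hypotheses are binary $q\times n$ matrices. A sample is a uniform triple

$$z=(j,y,x)\in[n]^q\times\{0,1\}^q\times\{0,1\}^q.$$

Say that $w$ *fits* $z$ if $w_{l,j_l}=y_l$ for every row $l$. The loss is $0$ if $w$ fits $z$ and $1$ otherwise. Thus $f_w(z)=\mathbf 1\{w\text{ fits }z\}-2^{-q}$.

Two independent samples can be fitted by a common matrix with probability $(1-\frac1{2n})^q\le n^{-3}$. So, outside an event of probability $1/(2n)$, no matrix fits two training samples. It follows that $\Gamma(\mu,R)\le2/n$ for all $\mu,R$. By Theorem 2, every algorithm has a chain with $\bar B\le2C/n$.

Now consider the algorithm that uses the $x$-parts of the samples as columns, and then overwrites $q$ entries to fit $Z_1$. Its output is a function of $S$, its law $\mu$ is uniform, and its error is $(1-2^{-q})/n$.

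Take any Markov chain $W\to F_m\to\cdots\to F_0$ of $\xi$-centered functions, with $F_m=f_W$ and $F_0$ independent of $S$. We claim that

$$\sum_{k=1}^m\mathbb E\inf_{\lambda>0}\frac1\lambda\Big[\frac1n\mathrm{KL}(P_{S|F_k}\|P_S)+\log\int e^{\lambda(F_k-F_{k-1})}d\xi\Big]\ge1-2^{-q}.\tag{6}$$

To prove this, let $Z^*$ be uniform among the samples fitted by $W$. If the matrix has law $\nu$, call the resulting law $\xi_\nu$; note that $\xi_\mu=\xi$. A uniform $j$ selects each entry with probability $1/n$. Shearer's inequality says that the selected entries carry on average at least a fraction $1/n$ of the entropy of $\nu$. Hence

$$\mathrm{KL}(\xi_\nu\|\xi)\le\tfrac1n\mathrm{KL}(\nu\|\mu).$$

Since $W$ is a function of $S$, we also have $\mathrm{KL}(P_{W|F_k}\|\mu)\le\mathrm{KL}(P_{S|F_k}\|P_S)$. By the Donsker–Varadhan inequality, the $k$th term of (6) is at least $\mathbb E(F_k-F_{k-1})(Z^*)$. These terms sum to $\mathbb Ef_W(Z^*)=1-2^{-q}$.

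For $F_k=f_{W_k}$, both bounds in [1, Theorem 1] are at least the left side of (6), whatever admissible metric is used. Since $f$ is bounded, the argument also covers infinite chains with $I(S;W_k)\to0$ at one end and $\mathbb P(W_k=W)\to1$ at the other.

The improvement is therefore of order $n$. The example also shows that Theorem 2 would fail if the distortions in $\bar B$ were replaced by cumulant generating functions as in (6).

## 5 Conclusion

Clipping makes stochastic chaining valid for every integrable loss. Adding Cauchy noise to the losses on a ghost sample makes it optimal for every learning problem. Optimality here is over algorithms with a given output law and information budget, and an individual algorithm may generalize better than the bound indicates. We have not optimized the constants.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $h$ be a uniformly bounded random function determined by $U$, and let $t>0$. Then*

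$$|\mathbb Eh(Z)-\mathbb Eh(Z')|\le tI(Z;U)+\frac{\mathbb Eh(Z)^2+\mathbb Eh(Z')^2}{2t}.\tag{7}$$

*If $|h|\le t$, then also*

$$|\mathbb Eh(Z)-\mathbb Eh(Z')|\le2tI(Z;U)+\frac{2\,\mathbb Eh(Z')^2}t.\tag{8}$$

*Proof.* Assume $I(Z;U)<\infty$, and let $L$ be the density of $P_{Z,U}$ with respect to $P_Z\otimes P_U$. Pointwise,

$$|h||L-1|\le\frac{h^2(L+1)}{2t}+t\,\frac{(L-1)^2}{2(L+1)},\qquad\frac{(L-1)^2}{2(L+1)}\le(\sqrt L-1)^2\le L\log L-L+1.$$

Integrating gives (7). If $|h|\le t$, applying (7) to $h^2/t$ gives $\mathbb Eh(Z)^2/(2t)\le tI(Z;U)+3\mathbb Eh(Z')^2/(2t)$. Substituting this in (7) gives (8). ∎

Let $[x]_t$ be the projection of $x$ onto $[-t/2,t/2]$. Define the Huber function

$$H_t(x)=\min_y\big(|x-y|+y^2/t\big).$$

The minimum is attained at $y=[x]_t$. So $H_t(x)=x^2/t$ for $|x|\le t/2$, and $H_t(x)=|x|-t/4$ otherwise. This function is even, convex and 1-Lipschitz, and

$$|x|-\frac t4\le H_t(x)\le|x|\wedge\frac{x^2}t,\qquad H_t\Big(\sum_{i=1}^px_i\Big)\le p\sum_{i=1}^pH_t(x_i).\tag{9}$$

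The last inequality follows from convexity and $H_t(px)\le p^2H_t(x)$.

Fix integers $m\le K$. Define the *tracker*, pointwise in $z$, by

$$g_{m-1}=0,\qquad\Delta_k=[f_{W_k}-g_{k-1}]_{t_k},\qquad g_k=g_{k-1}+\Delta_k\qquad(m\le k\le K).$$

Both $g_k$ and $\Delta_k$ are bounded and determined by $V_k$. Put

$$e=f_W-g_K,\qquad H=H_{t_{K+1}},\qquad Q=\sum_{k=m}^K\frac{\Delta_k^2}{t_k},\qquad\Phi=\sum_{k=m}^K\frac{\delta_k^2\wedge t_k^2}{t_k}.$$

**Lemma 2.** *Pointwise,*

$$H(e)+Q/2\le H_{t_m}(f_W)+3\Phi,\tag{10}$$

$$\Phi\le12H(e)+60Q.\tag{11}$$

*Proof.* Let $e_k=f_W-g_k$, $c=[e_{k-1}]_{t_k}$ and $\eta=\Delta_k-c$. Since $\Delta_k=[e_{k-1}-\delta_k]_{t_k}$, we have $|\eta|\le|\delta_k|\wedge t_k$. From $e_k=(e_{k-1}-c)-\eta$,

$$H_{t_{k+1}}(e_k)+\frac{\Delta_k^2}{2t_k}\le|e_{k-1}-c|+\frac{2\eta^2}{t_k}+\frac{c^2+\eta^2}{t_k}=H_{t_k}(e_{k-1})+\frac{3\eta^2}{t_k}.$$

Summing over $k$ proves (10).

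Next, $\delta_k=e+\sum_{j=k}^K\Delta_j-(f_{W_k}-g_{k-1})$. Therefore

$$|\delta_k|\wedge t_k\le(|e|\wedge t_k)+2|\Delta_k|+\sum_{j=k}^K|\Delta_j|.$$

Take the $\ell^2$ norm in $k$ with weights $1/t_k$. The shifted sequence $(\Delta_{k+l})_k$ has norm at most $2^{-l/2}\sqrt Q$. So the last two terms together have norm at most $(4+\sqrt2)\sqrt Q$. By (4), the first term has squared norm at most $3|e|\wedge(e^2/t_{K+1})\le6H(e)$. Squaring gives (11). ∎

*Proof of Theorem 1.* Write $f_W=\sum_k\Delta_k+e$. Apply (7) to each $\Delta_k$ with $t=t_k$, and use $|e|\le H(e)+t_{K+1}/4$. This gives

$$|\mathrm{gen}|\le\sum_{k=m}^Kt_kI(Z;V_k)+\mathbb E\big(H(e)+\tfrac Q2\big)(Z)+\mathbb E\big(H(e)+\tfrac Q2\big)(Z')+\frac{t_{K+1}}2.$$

By (10), the right side is at most

$$B+\mathbb EH_{t_m}(f_W(Z))+\mathbb EH_{t_m}(f_W(Z'))+t_{K+1}/2.$$

Let $K\to\infty$ and $m\to-\infty$. The extra terms vanish by (2), (9) and dominated convergence. ∎

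## Appendix B. The Cauchy chain

### B.1 Information under Cauchy noise

**Lemma 3.** *Let $W\sim\mu$ take finitely many values, and let $v_w\in\mathbb R^n$. Let $N$ be independent of $W$ with i.i.d. standard Cauchy coordinates. Put $Y_t=v_W+tN$ and $j(t)=I(W;Y_t)$. For each $\tau>0$, there is a coupling of $U\sim\mu$ with a uniform $\varepsilon\in\{-1,1\}^n$ such that*

$$\mathbb E\langle\varepsilon,v_U\rangle-\tau I(\varepsilon;U)\ge\frac14\int_{4\tau}^\infty j(t)\,dt.$$

*Proof.* We may assume that $\mu$ has full support.

*Step 1: the coupling.* Among functions $\psi$ with $\int\psi\,d\mu=0$, minimize

$$F=\tau\,\mathbb E\log\sum_u\mu(u)\,e^{(\langle\varepsilon,v_u\rangle-\psi(u))/\tau}.$$

The objective is smooth and coercive on this subspace, so a minimizer exists; fix it. Given $\varepsilon$, draw $U$ with probabilities proportional to the summands. The first-order condition says that $U\sim\mu$. It follows that $F=\mathbb E\langle\varepsilon,v_U\rangle-\tau I(\varepsilon;U)$.

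*Step 2: information and estimation.* For $c=\tan\alpha$ with $|\alpha|<\pi/2$, let $\omega(c)=(\sin2\alpha,\cos2\alpha)$. Define

$$\mathcal E(s)=\sum_i\mathbb E\operatorname{Var}\big(\omega(N_i)\mid Y_s\big),$$

where the variance of a vector is the sum of the variances of its coordinates.

First let $n=1$. The densities $p_w(y,s)=\frac{s}{\pi(s^2+(y-v_w)^2)}$ and their mixture $p$ are harmonic in $(y,s)$. Also $s\nabla\log p_w=-\omega((y-v_w)/s)$. Hence $\phi=\sum_w\mu(w)p_w\log(p_w/p)$ satisfies

$$\phi_{yy}+\phi_{ss}=\sum_w\mu(w)\frac{|\nabla p_w|^2}{p_w}-\frac{|\nabla p|^2}p=\frac p{s^2}\operatorname{Var}\big(\omega(N)\mid Y_s=y\big).$$

For $s$ in a compact subset of $(0,\infty)$, the ratios $p_w/p$ are bounded above and below, and the first two derivatives of $\log p_w$ and $\log p$ are bounded. So $\phi$ and its first two derivatives are $O((1+y^2)^{-1})$. Integrating in $y$ gives $j''(s)=\mathcal E(s)/s^2$.

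As $s\to\infty$, $p_w/p\to1$ uniformly, so $j(s)\to0$. By convexity, $j'(s)\to0$ as well. Thus, with equality when $n=1$,

$$0\le-j'(t)\le\int_t^\infty\frac{\mathcal E(s)}{s^2}\,ds.\tag{12}$$

For general $n$, give each coordinate its own noise scale. The same estimates show that the information is continuously differentiable in these scales and that $j(\infty)=0$. In the decomposition $I(W;Y)=I(W;Y_{-i})+I(W;Y_i\mid Y_{-i})$, only the second term depends on the $i$th scale. Apply the scalar identity conditionally on $Y_{-i}$. Minus the $i$th partial derivative at $(t,\dots,t)$ equals

$$\int_t^\infty s^{-2}\,\mathbb E\operatorname{Var}\big(\omega(N_i)\mid v_{W,i}+sN_i,\ Y_{t,-i}\big)\,ds.$$

Adding independent Cauchy noise of scale $s-t$ to the other coordinates brings them to scale $s$, and cannot decrease the expected conditional variance. Summing over $i$ proves (12).

By Tonelli's theorem, for every $a>0$,

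$$aj(a)+\int_a^\infty j(t)\,dt=\int_a^\infty t\,(-j'(t))\,dt\le\frac12\int_a^\infty\mathcal E(s)\,ds.\tag{13}$$

*Step 3: interpolation.* Let $r(x)=\sqrt{1+x^2}$ and $c_{u,i}=(Y_{t,i}-v_{u,i})/t$. Define

$$A_t(u)=t\sum_i\big(r(N_i)-r(c_{u,i})\big),\qquad\Psi(t)=\tau\,\mathbb E\log\sum_u\mu(u)\,e^{(A_t(u)-\psi(u))/\tau}.$$

Since $r$ is 1-Lipschitz, $|A_t(u)|\le\|v_W-v_u\|_1$ and $|\partial_tA_t(u)|\le2\|v_W-v_u\|_1/t$. These bounds justify the limits and differentiation below.

Write $N_i=\tan\alpha_i$ and $c_{u,i}=\tan\beta_i$. Then

$$\begin{aligned}\partial_tA_t(u)&=\sum_i\big[r(N_i)-r(c_{u,i})-r'(c_{u,i})(N_i-c_{u,i})\big]\\&=\sum_ir(N_i)\big(1-\cos(\alpha_i-\beta_i)\big)\ \ge\ \frac18\sum_i|\omega(N_i)-\omega(c_{u,i})|^2.\end{aligned}$$

The last step uses $|\omega(N_i)-\omega(c_{u,i})|^2=4\sin^2(\alpha_i-\beta_i)$. Both $c_{u,i}$ and the normalized weights in the sum defining $\Psi(t)$ are functions of $Y_t$ alone. Therefore $\Psi'(t)\ge\mathcal E(t)/8$.

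As $t\to\infty$, $A_t(u)\to\sum_ir'(N_i)(v_{u,i}-v_{W,i})$. The variables $r'(N_i)$ are independent, symmetric and in $[-1,1]$. So the term containing $v_W$ has mean zero, and there is a uniform $\varepsilon$ with $\mathbb E[\varepsilon_i\mid N]=r'(N_i)$. Jensen's inequality gives $\Psi(\infty)\le F$.

Finally, let $\hat W$ be a posterior sample given $Y_t$. The pair $(W,\hat W)$ is exchangeable given $Y_t$, so $\mathbb EA_t(\hat W)=0$. Also $\mathbb E\psi(\hat W)=0$. The Donsker–Varadhan inequality, applied to the posterior, gives $\Psi(t)\ge-\tau j(t)$.

Hence $\int_a^\infty\mathcal E\le8F+8\tau j(a)$. Insert this in (13) with $a=4\tau$. The terms in $j(a)$ cancel, leaving $\int_{4\tau}^\infty j\le4F$. ∎

### B.2 From signs to learning algorithms

The function $J$ in (5) is nonincreasing. Put $T(a)=\int_a^\infty J(t)\,dt$.

**Lemma 4.** *For all $a>0$ and $R\in(0,\infty]$,*

$$aR\wedge T(a)\le8n\,\Gamma_{3/2}(\mu,R).\tag{14}$$

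*Proof.* Suppose first that the hypothesis and sample spaces are finite. For each value of $\tilde S$, apply Lemma 3 with $v_w=(f_w(\tilde Z_i))_i$ and $\tau=a/4$. Each of $U$ and $\varepsilon$ is then independent of $\tilde S$. With $\gamma=\mathbb E\langle\varepsilon,v_U\rangle$ and $I_0=I(\tilde S,\varepsilon;U)$, we get

$$\gamma-\tau I_0\ge T(a)/4.$$

Form $S$ by keeping $\tilde Z_i$ when $\varepsilon_i=1$ and drawing a fresh sample from $\xi_i$ otherwise. Then $S$ has the required product law, $I(S;U)\le I_0$, and $P_{Z_i,U}\le\frac32\xi_i\otimes\mu$. Since $f$ is centered, the algorithm $P_{U|S}$ satisfies

$$n\cdot\mathrm{gen}=\mathbb E\sum_i\frac{1+\varepsilon_i}2f_U(\tilde Z_i)=\frac\gamma2.$$

If $I_0\le R$, this algorithm is admissible and $\gamma/2\ge T(a)/8$. Otherwise, run it with probability $R/I_0$, and output an independent draw from $\mu$ with the remaining probability. By convexity the information is at most $R$, and $n\cdot\mathrm{gen}\ge\tau R/2=aR/8$.

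For general spaces, take increasing finite partitions generating the $\sigma$-fields of the hypothesis space and of each tagged sample space. Let $f^{(p)}$ be the conditional expectation of $f$, under $\mu\otimes P_Z$, given the $p$th product partition. It is centered for each tag.

An algorithm for this finite problem lifts to the original one: read only the cells of the data, and draw the output from $\mu$ conditioned on the chosen cell. The error, the information and the likelihood ratio bound are preserved. So (14) holds with $J^{(p)}$ in place of $J$.

By martingale convergence, $f^{(p)}\to f$ almost everywhere. Given $\tilde S$, the information in (5) is that between $v_W$ and $v_W+N(t)$. Lower semicontinuity of mutual information and Fatou's lemma give $\liminf_p\int_a^\infty J^{(p)}\ge T(a)$. ∎

Taking $R=\infty$ and $a\downarrow0$ shows that $T(0)\le12n\,\mathbb E|f_W(Z')|<\infty$. For $0<R<\infty$, choose $a\ge0$ with $aR=T(a)$. For $R=\infty$, choose $a=0$ and read $aR$ as $0$. In both cases,

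$$aR\le T(a)\le8n\,\Gamma_{3/2}(\mu,R).\tag{15}$$

### B.3 Test distortion of a posterior sample

**Lemma 5.** *If $\hat W$ is a posterior sample of $W$ given $O_t$, then*

$$n\,\mathbb E\big[1\wedge(f_W-f_{\hat W})(Z')^2/t^2\big]\le24J(t).$$

*Proof.* We use a standard Hellinger affinity argument. Let $p_w$ be the density of $O_t$ given $W=w$, with respect to $P_S\otimes\mathrm{Leb}$. Let $p$ be the mixture, and let $\mathrm{Aff}(w,u)=\int\sqrt{p_wp_u}$.

The triple $(W,\hat W,O_t)$ has density $p_wp_u/p$ with respect to $\mu\otimes\mu\otimes P_S\otimes\mathrm{Leb}$. Hence

$$\mathbb E\,\frac{p(O_t)}{\sqrt{p_W(O_t)p_{\hat W}(O_t)}\ \mathrm{Aff}(W,\hat W)}=1.$$

Jensen's inequality gives $\mathbb E[-\log\mathrm{Aff}(W,\hat W)]\le J(t)$.

Let $b(x)$ be the affinity of two standard Cauchy laws whose centers differ by $x$. Their total variation distance is $\frac2\pi\arctan(|x|/2)$. The inequality $b\le\sqrt{1-\mathrm{TV}^2}$ then gives

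$$1-b(x)\ge\frac2{\pi^2}\arctan^2(|x|/2)\ge\frac{1\wedge x^2}{24}.$$

By independence, $\mathrm{Aff}(w,u)=\prod_i\mathbb E\,b\big((f_w-f_u)(\tilde Z_i)/t\big)$. Applying $-\log y\ge1-y$ to each factor finishes the proof. ∎

## Appendix C. Proof of Theorem 2

If $R=0$, take $W_k=W$ for all $k$. Assume from now on that $R>0$ and $\Gamma=\Gamma(\mu,R)<\infty$.

For a function $h_w(z)$ that is bounded, or differs from $f$ by a bounded function, define the seminorm

$$G(h)=\sup_{\mathcal A(\mu,R)}|\mathbb Eh_W(Z)-\mathbb Eh_W(Z')|.$$

Thus $G(f)=\Gamma$. We need a contraction principle that preserves both the output law and the information budget.

**Lemma 6.** *Suppose $u-f$ is bounded and each $u_w$ has mean zero under every $\xi_i$. Let $H$ be 1-Lipschitz. Then every algorithm in $\mathcal A(\mu,R)$ satisfies*

$$\mathbb EH(u_W(Z))\le\mathbb EH(u_W(Z'))+4G(u).$$

*Proof.* Take independent uniform signs $\varepsilon$. Let $X_i=Z_i$ if $\varepsilon_i=1$, and let $X_i$ be a fresh sample from $\xi_i$ otherwise. Then $X$ is distributed as $S$ and is independent of $\varepsilon$. Moreover $I(X,\varepsilon;W)\le R$, and

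$$\mathbb EH(u_W(Z))-\mathbb EH(u_W(Z'))=\frac2n\sum_i\mathbb E\,\varepsilon_iH(u_W(X_i)).$$

We remove $H$ one coordinate at a time by changing the coupling. Fix $i$ and put

$$\Theta=(X,\varepsilon_{-i}),\qquad x=u_W(X_i),\qquad b=\mathbb E[\varepsilon_i\mid W,\Theta].$$

Then $\mathbb E[b\mid\Theta]=0$. Given $\Theta$, let $x_0$ be a median of $x$ under the weights $|b|$. Set $b'=|b|\operatorname{sgn}(x-x_0)$, where the value of $\operatorname{sgn}0\in[-1,1]$ is chosen so that $\mathbb E[b'\mid\Theta]=0$. Then

$$\mathbb E[bH(x)\mid\Theta]=\mathbb E\big[b\,(H(x)-H(x_0))\mid\Theta\big]\le\mathbb E\big[|b||x-x_0|\mid\Theta\big]=\mathbb E[b'x\mid\Theta].$$

Redraw $\varepsilon_i$ with conditional mean $b'$. The laws of $(W,\Theta)$ and of $(X,\varepsilon)$ are unchanged, and so are the other terms of the sum. Since $|b'|\le|b|$, the entropy of $\varepsilon_i$ given $(W,\Theta)$ does not decrease. Hence $I(X,\varepsilon;W)$ does not increase.

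After $n$ steps, the original sum is at most $\sum_i\mathbb E\,\varepsilon_iu_W(X_i)$ in the new coupling. Let $S^\pm$ keep the $X_i$ with $\varepsilon_i=\pm1$ and refresh the others. Both pairs $(S^\pm,W)$ define algorithms in $\mathcal A(\mu,R)$; condition (2) holds because the law of $(W,X)$ never changed. Since $u$ is centered,

$$\sum_i\mathbb E\,\varepsilon_iu_W(X_i)=\sum_i\mathbb Eu_W(S_i^+)-\sum_i\mathbb Eu_W(S_i^-)\le2nG(u).\qquad∎$$

*Proof of Theorem 2.* Use the chain defined after (5), with $a$ as in (15). Let $\mathcal K=\{k:t_k\ge2a\}$.

**Information and test distortion.** For $k\notin\mathcal K$, both distortions vanish and $I(S;V_k)\le R$. These stages contribute at most $4aR/n\le32\Gamma$ to $\bar B$.

For $k\in\mathcal K$, the variable $V_k$ is generated from $O_{t_k}$ and independent randomness, because the noise has independent increments. So $I(S;V_k)\le I(W;V_k)\le J(t_k)$. Monotonicity of $J$, (15) and Lemma 5 give

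$$\frac1n\sum_{k\in\mathcal K}t_kJ(t_k)\le\frac{2T(a)}n\le16\Gamma,\qquad\sum_{k\in\mathcal K}\frac{D_k'}{t_k}\le384\Gamma.\tag{16}$$

**Training distortion.** It remains to show that $\sum_{k\in\mathcal K}D_k/t_k\lesssim\Gamma$. Fix $m\le K$ in $\mathcal K$, form the tracker of Appendix A, and put

$$\Lambda=\Gamma+\mathbb EH_{t_m}(f_W(Z')).$$

By (10) and (16),

$$\mathbb EH(e(Z'))+\mathbb EQ(Z')\lesssim\Lambda.\tag{17}$$

We shall prove the same estimate at $Z$.

Run the chain a second time, independently given $W$, to obtain $V_k'$, $g_k'$ and $\Delta_k'$. Conditional independence gives $I(W;V_k,V_k')\le2J(t_k)$.

Suppose $h=\sum_{k=m}^Kh_k$, where $h_k$ is determined by $(V_k,V_k')$ and $|h_k|\le|\Delta_k|+|\Delta_k'|$. Then $|h_k|\le t_k$. By (8), (3), (16) and (17),

$$|\mathbb Eh(Z)-\mathbb Eh(Z')|\lesssim\Lambda\qquad\text{for every algorithm in }\mathcal A(\mu,R).\tag{18}$$

Let $\bar g_w(z)=\mathbb E[g_K(z)\mid W=w]$. We apply (18) three times.

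1. With $h_k=\Delta_k^2/t_k$, it gives $\mathbb EQ(Z)\lesssim\Lambda$.
2. With $h_k=\Delta_k$, it gives $G(\bar g)\lesssim\Lambda$.
3. Take $h_k=H(g_k-g_k')-H(g_{k-1}-g_{k-1}')$, so that $h=H(g_K-g_K')$. By (9), $\mathbb Eh(Z')\le4\,\mathbb EH(e(Z'))$. Hence $\mathbb Eh(Z)\lesssim\Lambda$. Jensen's inequality over the second run gives $\mathbb EH((g_K-\bar g_W)(Z))\lesssim\Lambda$.

For $z$ with tag $i$, let $c_w(z)=\int(f_w-\bar g_w)\,d\xi_i$, and put $u=f-\bar g-c$. The function $c$ is bounded and depends only on $w$ and the tag. So $G(c)=0$, and Jensen's inequality gives

$$\mathbb EH(c_W(Z))=\mathbb EH(c_W(Z'))\le\mathbb EH((f_W-\bar g_W)(Z'))\le\mathbb EH(e(Z'))\lesssim\Lambda.$$

By (9), it follows that $\mathbb EH(u_W(Z'))\lesssim\Lambda$. Also $G(u)\le G(f)+G(\bar g)\lesssim\Lambda$. Lemma 6 now gives $\mathbb EH(u_W(Z))\lesssim\Lambda$.

Since $e=u_W+c_W+(\bar g_W-g_K)$, inequality (9) yields $\mathbb EH(e(Z))\lesssim\Lambda$. By (11),

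$$\sum_{k=m}^K\frac{D_k}{t_k}=\mathbb E\Phi(Z)\le12\,\mathbb EH(e(Z))+60\,\mathbb EQ(Z)\lesssim\Lambda.$$

Let the interval $[m,K]$ increase to $\mathcal K$. Then $\Lambda\to\Gamma$ by dominated convergence. Together with (16), this proves $\bar B\lesssim\Gamma$. ∎

## Appendix D. Proof of Theorem 3

All quantities vanish when $R=0$, so let $R>0$.

For the lower bound, use the posterior sample of Lemma 5 in the definition of $\rho$. This gives $\rho\le25J$. With $a$ as in (15),

$$nM\le aR+25\,T(a)\le208\,n\,\Gamma_{3/2}(\mu,R)\le208\,n\,\Gamma_\kappa(\mu,R).$$

In particular, $M<\infty$.

For the upper bound, note that $\rho$ is nonincreasing. Hence $nM=a'R+\int_{a'}^\infty\rho$ for some $a'\ge0$, with $a'=0$ if $R=\infty$.

For $t_k<2a'$, put $W_k=W$. For $t_k\ge2a'$, draw the $W_k$ independently given $W$, from kernels attaining $\rho(t_k)$ within $\eta_k>0$. Then $I(S;V_k)\le\sum_{j\le k}I(W;W_j)$, so

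$$\sum_{t_k\ge2a'}t_kI(S;V_k)\le2\sum_{t_k\ge2a'}t_kI(W;W_k).$$

The likelihood ratio condition gives $D_k\le\kappa D_k'$. By Theorem 1,

$$n|\mathrm{gen}|\le4a'R+3(1+\kappa)\sum_{t_k\ge2a'}t_k\big(\rho(t_k)+\eta_k\big).$$

Let $\sum_kt_k\eta_k\to0$, and use $\sum_{t_k\ge2a'}t_k\rho(t_k)\le2\int_{a'}^\infty\rho$. We obtain $|\mathrm{gen}|\le6(1+\kappa)M\le10\kappa M$. ∎

## Appendix E. Proof of Proposition 1

Put $r_j=\sum_{l>j}d_l$ and $\theta_j=r_{j-1}/\sqrt{I_j}$, with $\theta_j=\infty$ when $I_j=0$. Since $I_j$ is nondecreasing and $0<A<\infty$, the $r_j$ are finite and tend to $0$. The sequence $\theta_j$ decreases from $\infty$ to $0$.

Use $W_{j(k)}$ at stage $k$, where $j(k)=\max\{j:\theta_j\ge t_k\}$. Exchanging the order of summation gives

$$\sum_kt_kI_{j(k)}\le\sum_j2\theta_j(I_j-I_{j-1})\le4\sum_jr_{j-1}\big(\sqrt{I_j}-\sqrt{I_{j-1}}\big)=4A,$$

$$\sum_k\frac{r_{j(k)}^2}{t_k}\le\sum_j\frac{2(r_{j-1}^2-r_j^2)}{\theta_j}\le4A,$$

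where terms with zero increment are omitted.

Let $x_l=|f_{W_l}-f_{W_{l-1}}|$. Almost surely, $|\delta_k|\le\sum_{l>j(k)}x_l$ at both $Z$ and $Z'$. Since $\mathbb Ex_l(Z')^2\le d_l^2$, Minkowski's inequality gives $D_k'\le r_{j(k)}^2$. Hence $\sum_kD_k'/t_k\le4A$.

For the training distortion, let $L_l$ be the density of $P_{Z|W_l,W_{l-1}}$ with respect to $P_Z$. Split $x_l(Z)=b_l+c_l$, where

$$b_l=x_l(Z)\big(1\wedge L_l(Z)^{-1}\big).$$

Then $\mathbb Eb_l^2\le d_l^2$. Also $\mathbb Ec_l=\mathbb Eh(Z)-\mathbb Eh(Z')$ for $h=x_l\mathbf 1\{L_l>1\}$.

Condition on $(W_l,W_{l-1})$. Symmetrization and the inequality $\cosh(s-t)\le\cosh s\cosh t$ for $s,t\ge0$ give

$$\mathbb Ee^{\lambda(h(Z')-\mathbb Eh(Z'))}\le\big(\mathbb E\cosh\lambda x_l(Z')\big)^2\le e^{\lambda^2d^2(W_l,W_{l-1})}.$$

By the Donsker–Varadhan inequality and the Markov property,

$$\mathbb Ec_l\le\inf_{\lambda>0}\big(I_l/\lambda+\lambda d_l^2\big)=2d_l\sqrt{I_l}.$$

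Thus $c=\sum_lc_l$ has mean at most $2A$, and $|\delta_k(Z)|\le\sum_{l>j(k)}b_l+c$. By (4),

$$\sum_k\frac{D_k}{t_k}\le2\sum_k\frac{r_{j(k)}^2}{t_k}+6\,\mathbb Ec\le20A.$$

Altogether, $B\le4A+3(4A+20A)=76A$. ∎
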